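# Star-convex Learning Is Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Star-convexity is a popular explanation of why stochastic gradient descent (SGD) trains neural networks. It has not been known which learning problems this explanation can cover, even when the architecture may be chosen freely. We answer the question for the square loss under a fixed input distribution. A class of targets has a smooth model with polynomially many parameters, whose risk is bounded and star-convex with a dimension-free constant, if and only if correlational statistical queries can learn it under a constant amount of adversarial corruption. Thus a geometric hypothesis about clean data is equivalent to robustness. The hypothesis also implies that a constant number of rounds of kernel regression suffices. For staircase functions of depth $h$, which neural networks learn in polynomial time, the best star-convexity constant among these models is $\Theta(1/\log h)$. Finally, we give an easily learned class on which star-convexity requires exponentially large gradients, even if the risk is unbounded.

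## 1 Introduction

The losses of neural networks are nonconvex, yet SGD routinely drives them close to zero. Zhou et al. (2019) proposed an explanation. They observed that the training loss satisfies the star-convexity inequality
$$\langle \nabla L(x),x-x^*\rangle\ge L(x)-L(x^*)$$
along most of the optimization path, where $x^*$ is the final iterate. They then proved convergence results under this property. The inequality, often with a factor $\gamma\le1$ on the right, is now a common assumption in optimization for deep learning.

The convergence theory under this assumption is well developed, but its scope is not. Inequalities of this kind have been proved for single neurons and for networks that stay close to their linearization. Deep learning is valued for doing more than these models can, in particular for building features on top of other features. Can such learning take place on a star-convex landscape? A counterexample for one architecture would not settle the question, because a larger or differently parameterized model might repair the landscape.

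In this study, we consider all smooth models at once. We find that star-convexity with a dimension-free constant is available exactly for the problems that can be learned robustly. These form a strictly smaller family than the problems that gradient methods can learn.

### 1.1 Our Contributions

We first prove that star-convexity implies robustness (Theorems 1 and 2). A model whose risk is bounded and star-convex for every clean target yields a learner that tolerates corrupted targets. Neither the tolerated corruption nor the number of adaptive rounds depends on the size of the model or on the input dimension.

We then prove the converse (Theorem 3). Every robust statistical query learner can be converted into a smooth model whose risk is star-convex on a whole ball of parameters. The star-convexity constant does not depend on the number or tolerance of the queries. Together, these results give the characterization in Corollary 1.

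Finally, we show that the bounds have the right form. For staircases of depth $h$, a star-convexity constant $\gamma$ requires, and is achieved with, a maximal risk of order $h^{\Theta(\gamma)}$ (Theorem 4). For a second class, allowing a large risk does not help (Theorem 5).

### 1.2 Related Work

Star-convexity with a factor $\gamma$ is also called weak quasi-convexity or quasar-convexity. Its algorithmic consequences are studied by Hardt et al. (2018), Hinder et al. (2020) and Gower et al. (2021). Guille-Escuret et al. (2024) measure related quantities along training paths, and Liu et al. (2023) prove a related aiming condition for wide networks. Wang et al. (2023) use a sharpness inequality to learn a single neuron robustly. These works assume a geometric condition or examine it in a given model.

Abbe et al. (2021b) show that gradient descent on suitable models simulates all statistical query algorithms (Kearns, 1998). Their simulation starts from a prescribed initialization and does not provide a star-convex landscape. Our results show that in general no simulation can provide one. Malach et al. (2021) compare gradient descent with tangent kernels, and Furman et al. (2026) show that benign landscapes can coexist with worst-case hardness.

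The closest technical precedent is the characterization of statistical query learning by Feldman (2012); see also Szörényi (2009). We borrow two of his ideas: answering a learner's queries with the current hypothesis, and learning by repeated correction. Our Definition 3 is a rank-$k$ analogue of his dimension. We also use a smooth form of the regularity lemma of Trevisan et al. (2009), Gaussian integration by parts, and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 2 Problem Setup and Preliminaries

Let $\mathcal D$ be a distribution on a finite input set, and let $H=L^2(\mathcal D)$. No bound below depends on the size of that set. A *class* $\mathcal C$ is a finite subset of the unit ball of $H$.

A *model* is a $C^2$ map $F$ from a neighborhood of $\mathbb B=\{x\in\mathbb R^p:\|x\|\le2\}$ to $H$. Its risk on a target $c$ is
$$L_c(x)=\|F(x)-c\|^2.$$
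The model has *size* $M\ge1$ if $p\le M$ and, for all $x\in\mathbb B$,
$$\mathbb E_{z\sim\mathcal D}\|\nabla_xF(x)(z)\|^2\le M^2,\qquad \mathbb E_{z\sim\mathcal D}\|\nabla_x^2F(x)(z)\|^2\le M^2.$$
The first bound says that $\|DF(x)\|_{\rm HS}\le M$. It is the only part of the definition that our impossibility results use, so they hold for any number of parameters. The model has *risk bound* $B\ge1$ if $L_c\le B$ on $\mathbb B$ for all $c\in\mathcal C$. Outputs in $[-1,1]$ give $B=4$.

**Definition 1 (Star-convex model).** Let $\gamma\in(0,1]$ and $\varepsilon>0$. A model is *$(\gamma,\varepsilon)$-star-convex* for $\mathcal C$ if every $c\in\mathcal C$ has a center $x_c$, with $\|x_c\|\le1$, such that
$$\langle\nabla L_c(x),x-x_c\rangle\ge\gamma\,(L_c(x)-\varepsilon)\qquad\text{for all }x\in\mathbb B.\tag{1}$$

Taking $x=x_c$ shows that $L_c(x_c)\le\varepsilon$. Ordinary star-convexity about a point of risk at most $\varepsilon$ gives (1) with $\gamma=1$. So does star-convexity of every per-example loss about that point. One may think of the origin as the initialization, with parameters rescaled so that the solutions lie within distance one.

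Condition (1) gives the usual guarantee. Run projected SGD from any point of $\mathbb B$, with unbiased gradients of second moment at most $G^2$ and learning rate $3/(G\sqrt K)$. Expanding $\|x_{k+1}-x_c\|^2$ and summing shows that the expected risk, averaged over $K$ steps, is at most $\varepsilon+3G/(\gamma\sqrt K)$.

Definition 1 asks for star-convexity along the paths from all starting points. We do not restrict to one path, because that property can be produced artificially.

**Observation 1 (One path is not enough).** Take any SGD run $x_0,\dots,x_K$ that ends at loss at most $\varepsilon$. Add a parameter $s$, started at $0$, and add $\varepsilon/(1+s)^2$ to every loss. The iterates $x_k$ do not change. For $S\ge0$, the point $(x_K,S)$ has loss at most $2\varepsilon$. With this point as center, the left side of the star-convexity inequality at step $k$ gains $2\varepsilon(S-s_k)/(1+s_k)^3$. For large $S$, the inequality therefore holds at every step.

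We compare star-convex models with learners that use correlational statistical queries (Bshouty and Feldman, 2002).

**Definition 2 (Robust learner).** A *$(T,\tau,\alpha,\rho)$-learner* for $\mathcal C$ is a deterministic procedure with access to an unknown $y\in H$. It adaptively chooses $T$ functions $\phi$ with $\|\phi\|\le1$, and for each one receives a number within $\tau$ of $\langle\phi,y\rangle$. Its output $\hat c$ must satisfy $\|\hat c-c\|\le\rho$ whenever $c\in\mathcal C$ and $\|y-c\|\le\alpha$.

Here $y$ is the regression function of the corrupted data, and $\alpha$ is the robustness. As in the computationally unbounded setting of Abbe et al. (2021b), we count parameters, derivative bounds and queries. We do not count the time needed to evaluate a model or a query.

## 3 From Star-convexity to Robustness

### 3.1 A Spectral Consequence of Star-convexity

Suppose that the current hypothesis $\psi$ is still far from the target. The following quantity measures how much of the residual can be captured by $k$ features.

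**Definition 3 (Visible mass).** For $r>0$, let
$$V_k(r)=\inf_{\psi,\pi}\ \sum_{j\le k}\lambda_j\Big(\mathbb E_{c\sim\pi}\,(c-\psi)\otimes(c-\psi)\Big).$$
Here $\lambda_j$ denotes the $j$-th largest eigenvalue, $\psi$ ranges over $H$, and $\pi$ ranges over distributions on $\{c\in\mathcal C:\|c-\psi\|^2\ge r\}$.

**Theorem 1 (Star-convexity forces visible mass).** *Let $\varepsilon\le1$. Suppose that $\mathcal C$ has a $(\gamma,\varepsilon)$-star-convex model of size $M$ and risk bound $B$. Then, for $k=\lceil M^2/\varepsilon\rceil$,*
$$V_k(3\varepsilon)\ \ge\ \frac{\varepsilon}{400}\Big(\frac{\varepsilon}{4B}\Big)^{2/\gamma}.$$

The right side does not involve $M$. The proof averages (1) over a random target and over a Gaussian cloud of parameters shaped like the distribution of the centers. If little mass is visible, the target-dependent part of the gradient nearly cancels in this average. Then (1) forces the average risk to grow like a power of the radius of the cloud, and the risk bound limits this growth.

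### 3.2 Learning in a Constant Number of Rounds

**Theorem 2 (Visible mass gives a robust learner).** *Suppose that $V_k(\rho^2)\ge a^2$, where $0<a\le1$. Then $\mathcal C$ has a $(T,\tau,\alpha,\rho)$-learner with*
$$T\le\frac{16k}{a^4},\qquad \tau=\frac{a^2}{30\sqrt k},\qquad \alpha=\frac a{20}.$$
*It uses at most $8/a^2$ rounds. Each round regresses the residual on features determined by the current hypothesis.*

### Discussion

A direct perturbation of (1) gives much less. A corruption of norm $\alpha$ can change the gradient by $2M\alpha$, so that argument tolerates only $\alpha$ of order $\gamma\varepsilon/M$. Theorems 1 and 2 remove the dependence on $M$ by using a different algorithm. For ordinary star-convexity, they give squared error $3\varepsilon$ under corruptions of norm $\Omega(\varepsilon^{3/2}/B)$.

The theorems also limit how much feature learning star-convexity can explain. When $\gamma$, $B$ and $\varepsilon$ are constants, the features need to be revised only a constant number of times.

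## 4 From Robustness to Star-convexity

### 4.1 Constructing a Star-convex Model

**Theorem 3 (Robustness gives a star-convex model).** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\mathcal C$ has a $(T,\tau,\alpha,\rho)$-learner with $0<\tau\le1$ and $0<\alpha\le\rho\le1$. Then $\mathcal C$ has a $(\gamma,\varepsilon)$-star-convex model with*
$$\gamma=2c_0\alpha^2\sqrt\rho,\qquad\varepsilon=20\sqrt\rho,\qquad B=10,$$
*whose size is polynomial in $T$, $1/\tau$, $1/\alpha$ and $\log|\mathcal C|$.*

The parameter is a low-dimensional sketch of a function. A softmax over a fixed dictionary reconstructs that function and leaves a residual that is nearly orthogonal to the dictionary. The model then simulates the learner and adds back the part of the residual that lies along the queries. This last term barely changes the prediction, but it changes the derivative by a constant amount in the directions that the learner needs.

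### 4.2 The Characterization

**Corollary 1 (Star-convexity is equivalent to robustness).** *Let $(\mathcal C_n,\mathcal D_n)$ be learning problems with $\log|\mathcal C_n|\le\mathrm{poly}(n)$. The following statements are equivalent, where $\gamma,B,a,\alpha$ are positive and independent of $n$.*

1. *For every $\varepsilon>0$, there are $\gamma$ and $B$ such that each $\mathcal C_n$ has a $(\gamma,\varepsilon)$-star-convex model of size $\mathrm{poly}(n)$ and risk bound $B$.*
2. *For every $r>0$, there are $a$ and $k\le\mathrm{poly}(n)$ such that each $\mathcal C_n$ has $V_k(r)\ge a^2$.*
3. *For every $\rho>0$, there is $\alpha$ such that each $\mathcal C_n$ has a $(\mathrm{poly}(n),1/\mathrm{poly}(n),\alpha,\rho)$-learner.*

Theorems 1, 2 and 3 give the implications $1\Rightarrow2$, $2\Rightarrow3$ and $3\Rightarrow1$, respectively.

### Discussion

A learner for clean data with tolerance $\tau$ is automatically robust to corruptions of norm $\tau/2$ when run with tolerance $\tau/2$. By Theorem 3, every class learnable with polynomially many queries of inverse-polynomial tolerance therefore has a model with $\gamma\ge1/\mathrm{poly}(n)$. Assuming an inverse-polynomial $\gamma$ thus excludes no such class. Assuming a constant $\gamma$ and a bounded risk amounts to assuming robustness.

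## 5 Verifying Sharpness

### 5.1 Staircase Functions

Let $z$ be uniform on $\{\pm1\}^{2h}$, with $h\ge2$. The staircases of depth $h$ are
$$c_b(z)=\frac1{\sqrt h}\sum_{j=1}^h\ \prod_{i\le j}z_{2i-b_i},\qquad b\in\{0,1\}^h.$$
They are a standard model of hierarchical learning. Abbe et al. (2021a) show that regular neural networks, trained by layerwise stochastic coordinate descent, learn them in polynomial time.

**Theorem 4 (The cost of a deep hierarchy).**

1. *Every $(\gamma,1/4)$-star-convex model for this class, of size $M$ and risk bound $B$, satisfies*
$$(16B)^{2/\gamma}\,\big(\log_2\lceil4M^2\rceil+2\big)\ \ge\ h/3200.$$
2. *For every $\gamma\in[1/h,1]$, there is such a model with $M\le h^{C}$ and $B\le Ch^{C\gamma}$, where $C$ is an absolute constant.*

Constant $\gamma$ and $B$ therefore require size $2^{\Omega(h)}$. At polynomial size and a sufficiently large constant $B$, the best $\gamma$ is $\Theta(1/\log h)$. Ordinary star-convexity is possible at polynomial size, but only if the risk reaches a power of $h$. In particular, the risk bound cannot be removed from Corollary 1.

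### 5.2 Models with Unbounded Risk

For other classes a large risk does not help. By the Gilbert–Varshamov bound, there is a set $\mathcal K\subset\{\pm1\}^n$ with $|\mathcal K|\ge e^{n/8}$ and pairwise Hamming distances at least $n/4$. For $z=(z_0,\dots,z_n)$ uniform on $\{\pm1\}^{n+1}$, let
$$c_b(z)=\frac{\alpha}{\sqrt n}\sum_{i=1}^nb_iz_i+\sqrt{1-\alpha^2}\;z_0\prod_{i:\,b_i=-1}z_i,\qquad b\in\mathcal K.$$
The linear parts of distinct targets are at least $\alpha$ apart. Hence the $n$ queries $z_1,\dots,z_n$, with tolerance $\alpha/(5\sqrt n)$, identify the target under corruptions of norm $\alpha/5$.

**Theorem 5 (An easy class with no star-convex model).** *Let $n\ge20$ and $0<\alpha\le1/2$. Every $(\gamma,1/4)$-star-convex model of size $M$ for this class satisfies*
$$\gamma\le256\pi\alpha+8Me^{-n/32}.$$
*No risk bound is assumed, and (1) is needed only on the convex hull of the centers.*

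For a small constant $\alpha$, no model of subexponential size that fits these targets has convex or star-convex risks. So the constant $\gamma$ in Corollary 1 cannot be replaced by $1$. The theorem also shows that the factor $\alpha^2$ in Theorem 3 cannot be improved beyond $\alpha$.

## 6 Conclusion

We have identified the learning problems that star-convexity can explain. For models of bounded risk, a dimension-free star-convexity constant is equivalent to robust learnability, and deep feature hierarchies fall outside its reach. Two questions remain open. The model of Theorem 3 has polynomially many trainable parameters but an exponentially large fixed dictionary, and we do not know when it can be evaluated in polynomial time. We also lack a complete characterization for unbounded risk, where Theorems 4 and 5 show that both outcomes occur.

# Supplementary Materials

## A Proof of Theorem 1

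For a distribution $\pi$ on $\mathcal C$, put $\bar x=\mathbb E_\pi x_c$, $\bar c=\mathbb E_\pi c$ and $\bar L=\mathbb E_\pi L_c$. Then
$$\mathbb E_\pi\|x_c-\bar x\|^2\le1,\qquad \bar L(x)=\|F(x)-\bar c\|^2+\mathbb E_\pi\|c-\bar c\|^2.$$
Average (1) over $c$, using $\nabla L_c=2DF^*(F-c)$ and $\mathbb E_\pi(x_c-\bar x)=0$. For every $\psi\in H$ and $x\in\mathbb B$, we obtain
$$\gamma(\bar L(x)-\varepsilon)\le\langle\nabla\bar L(x),x-\bar x\rangle+2\,\mathbb E_\pi\langle c-\psi,DF(x)(x_c-\bar x)\rangle.\tag{2}$$

Now fix $\psi$ and $\pi$ as in the definition of $V_k(3\varepsilon)$. Let $a^2>0$ be the sum of the top $k$ eigenvalues, and let $P$ project onto the corresponding eigenvectors. We may assume $a<\sqrt\varepsilon/20$, since otherwise the claimed bound holds. As $\|\bar c-\psi\|^2\le\lambda_1\le a^2$, we have $\bar L\ge3\varepsilon-a^2\ge2\varepsilon$.

**The remaining eigenvectors.** Since $\lambda_{k+1}\le a^2/k$, Cauchy–Schwarz gives
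$$\mathbb E_\pi\langle(I-P)(c-\psi),DF(x)(x_c-\bar x)\rangle\le\sqrt{\lambda_{k+1}}\,\|DF(x)\|_{\rm HS}\le a\sqrt\varepsilon.\tag{3}$$

**The top eigenvectors.** It remains to control
$$R(x)=\mathbb E_\pi\langle P(c-\psi),DF(x)(x_c-\bar x)\rangle.$$
Let $(\xi_c)$ be independent standard Gaussians, and set
$$g=\sum_c\sqrt{\pi_c}\,\xi_c\,(x_c-\bar x),\qquad g'=\sum_c\sqrt{\pi_c}\,\xi_c\,P(c-\psi),\qquad\chi(g)=\Big(1-\frac{\|g\|^2}4\Big)_+^2.$$
We have $\mathbb E\|g\|^2\le1$, $\mathbb E\|g'\|^2=a^2$ and $\|\nabla\chi(g)\|=\|g\|\sqrt{\chi(g)}$. By Jensen's inequality, $Z=\mathbb E\chi(g)$ lies in $[9/16,1]$.

For $0<s\le1/2$, the point $x_s=\bar x+sg$ lies in $\mathbb B$ whenever $\chi(g)>0$. Put $U(s)=\mathbb E[\chi(g)\bar L(x_s)]$. Gaussian integration by parts in each $\xi_c$ gives
$$s\,\mathbb E[\chi R(x_s)]=\mathbb E\big[\chi\langle F(x_s)-\bar c,g'\rangle\big]-\mathbb E\,\mathbb E_\pi\big[\langle\nabla\chi,x_c-\bar x\rangle\langle F(x_s)-\bar c,P(c-\psi)\rangle\big].$$
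Since $\|F-\bar c\|^2\le\bar L$, Cauchy–Schwarz bounds each term on the right by $a\sqrt{U(s)}$ in absolute value. Hence
$$\mathbb E[\chi R(x_s)]\le2a\sqrt{U(s)}/s.\tag{4}$$

**Growth of the risk.** Let $W=U-\varepsilon Z$. Since $2\varepsilon\le\bar L\le B$, we have $\varepsilon Z\le W\le BZ$ and $U\le2W$. Evaluate (2) at $x_s$, multiply by $\chi(g)$ and take expectations. By (3) and (4),
$$\gamma W\le sW'+\frac{4a\sqrt U}s+2a\sqrt\varepsilon\,Z\le sW'+\frac{7a\sqrt W}s.$$
Therefore
$$\big(s^{-\gamma/2}\sqrt W\big)'\ge-\tfrac72\,a\,s^{-2-\gamma/2}.$$
Integrate from $s_0=10a/\sqrt\varepsilon<1/2$ to $1/2$. Using $\sqrt Z\ge3/4$, we get
$$2^{\gamma/2}\sqrt{BZ}\ \ge\ s_0^{-\gamma/2}\Big(\sqrt{\varepsilon Z}-\frac{7a}{2s_0}\Big)\ \ge\ \frac12s_0^{-\gamma/2}\sqrt{\varepsilon Z}.$$
Thus $20a/\sqrt\varepsilon=2s_0\ge(\varepsilon/(4B))^{1/\gamma}$. Squaring proves the theorem. ∎

## B Proof of Theorem 2

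The sum of the top $k$ eigenvalues of a positive semidefinite operator $S$ is the maximum of $\operatorname{tr}(KS)$ over $0\preceq K\preceq I$ with $\operatorname{tr}K\le k$. By the minimax theorem, each $\psi$ has such an operator $K_\psi$ with
$$\langle c-\psi,K_\psi(c-\psi)\rangle\ge a^2\qquad\text{for all }c\in\mathcal C\text{ with }\|c-\psi\|\ge\rho.$$
Let $P_\psi$ project onto the eigenvectors of $K_\psi$ with eigenvalue at least $a^2/2$. Its rank is at most $2k/a^2$, and $K_\psi\preceq P_\psi+(a^2/2)I$. Hence
$$\rho\le\|c-\psi\|\le1\quad\Longrightarrow\quad\|P_\psi(c-\psi)\|\ge a/\sqrt2.\tag{5}$$

Start from $\psi=0$. In each round, query an orthonormal basis of the range of $P_\psi$. The answers give a vector $d=P_\psi(c-\psi)+e$ in that range, where
$$\|e\|\le\alpha+\tau\sqrt{2k}/a\le a/10.$$
If $\|d\|\le a/2$, output $\psi$. Otherwise replace $\psi$ by $\psi+d$. In the latter case $\|P_\psi(c-\psi)\|\ge0.4a$, so
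$$\|c-\psi-d\|^2=\|c-\psi\|^2-\|P_\psi(c-\psi)\|^2+\|e\|^2\le\|c-\psi\|^2-0.15a^2.$$
Thus $\|c-\psi\|\le1$ throughout, and there are at most $8/a^2$ rounds. In the last round $\|P_\psi(c-\psi)\|\le0.6a$, so (5) gives $\|c-\psi\|<\rho$. ∎

## C Proof of Theorem 3

Set $\theta=c_0\alpha^2$ and $\lambda=(\tau\alpha/6)^2$. We will choose a small $\delta$ and then a smaller $\zeta$, both inverse-polynomial. Constants in $O(\cdot)$ are absolute and do not depend on $c_0\le1$.

**Step 1: the dictionary.** We may assume that the learner is defined on every sequence of answers. By projecting, we may also assume that its outputs have norm at most one. A *transcript* $\omega$ is a sequence of $T$ answers from $(\tau/4)\mathbb Z\cap[-3,3]$. Let $\mathcal G$ consist of $\mathcal C$, all queries and outputs on all transcripts, and their negatives. With $N=|\mathcal G|$, the quantity $\log N$ is polynomial.

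The lemma of Johnson and Lindenstrauss (1984) gives a linear map $g\mapsto k_g$ into $\mathbb R^p$, with $p=O(\zeta^{-2}\log(2N))$, such that
$$\|k_g\|\le1,\qquad|\langle k_g,k_{g'}\rangle-\langle g,g'\rangle|\le\zeta\qquad(g,g'\in\mathcal G).$$
For $w\in\mathbb R^{\mathcal G}$, write $\mathbf k(w)=\sum_g w_gk_g$ and $\mathbf g(w)=\sum_g w_gg$. Then
$$|\langle\mathbf k(w),\mathbf k(w')\rangle-\langle\mathbf g(w),\mathbf g(w')\rangle|\le\zeta\|w\|_1\|w'\|_1.\tag{6}$$
The centers are $x_c=k_c$.

**Step 2: reconstruction.** Let $a=2/\delta$ and $\beta=a(\log N+2)^2/\delta^2$, and define
$$\Lambda(r)=\frac a\beta\log\sum_{g\in\mathcal G}e^{\beta\langle k_g,r\rangle}.$$
Since $\Lambda$ is smooth and convex, the equation $r+\nabla\Lambda(r)=x$ has a unique solution $r=r(x)$, which is smooth in $x$. Put $u=x-r$. Then $u=\mathbf k(a\mu)$, where $\mu$ is the probability vector with $\mu_g\propto e^{\beta\langle k_g,r\rangle}$.

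Let $S=\nabla^2\Lambda(r)$. The derivative of $u$ is the symmetric matrix $A=S(I+S)^{-1}$, which satisfies $0\preceq A\preceq I$ and $A\preceq S$. We claim that on $\mathbb B$,
$$\|u\|,\|r\|\le2,\qquad t:=\langle u,r\rangle\in[0,1],\qquad\max_g|\langle k_g,r\rangle|\le\delta,\qquad\|Ar\|\le\delta.\tag{7}$$

The dictionary is symmetric, so $\nabla\Lambda(0)=0$, and convexity gives $t\ge0$. Since $u+r=x$, it follows that $\|u\|,\|r\|\le\|x\|$ and $t\le\|x\|^2/4$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$\max_g|\langle k_g,r\rangle|\le\frac{\Lambda(r)}a=\frac ta+\frac{\mathrm{Ent}(\mu)}\beta\le\frac1a+\frac{\log N}\beta\le\delta.$$
Finally, under $\mu$ the event $-\log\mu_g>\log N+s$ has probability at most $e^{-s}$. Hence $\mathbb E_\mu\log^2\mu_g\le(\log N+2)^2$, and
$$\|Ar\|^2\le\langle r,Sr\rangle=\frac a\beta\operatorname{Var}_\mu(\log\mu_g)\le\delta^2.$$
This proves (7).

**Step 3: simulating the learner.** Fix a smooth $\vartheta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Given $x$, answer each query $\phi$ by $j\tau/4$ with probability $\vartheta(4\langle k_\phi,x\rangle/\tau-j)$. Every answer is then within $\tau/4$ of $\langle k_\phi,x\rangle$.

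Let $q_\omega(x)$ be the probability of the transcript $\omega$. Applying the product rule and summing over the answers from last to first gives
$$\sum_\omega\|\nabla q_\omega\|=O(T/\tau),\qquad\sum_\omega\|\nabla^2q_\omega\|=O(T^2/\tau^2).\tag{8}$$
Let $G_\omega=\sum_g k_gk_g^\top$, where the sum runs over the $T$ queries and the output of $\omega$. Define
$$K_\omega=G_\omega(G_\omega+\lambda I)^{-1},\qquad K=K(x)=\sum_\omega q_\omega(x)K_\omega.$$
These symmetric matrices lie between $0$ and $I$. Moreover, $K_\omega v=\mathbf k(w_\omega(v))$, where $w_\omega(v)$ collects the $T+1$ coefficients $\langle k_g,(G_\omega+\lambda I)^{-1}v\rangle$. Thus $w_\omega$ is linear and $\|w_\omega(v)\|_1\le(T+1)\|v\|/\lambda$.

By (7), $\|K_\omega r\|\le\|G_\omega r\|/\lambda\le(T+1)\delta/\lambda$. Neither $\lambda$ nor the bounds (8) depend on $\delta$. We can therefore fix an inverse-polynomial $\delta\le\theta^2$ such that
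$$\|Kr\|\le\theta^2,\qquad\|(DK[v])\,r\|\le\theta^2\quad\text{whenever }\|v\|\le3.\tag{9}$$

**Step 4: the model.** Define
$$w(x)=(1+\theta\langle u,x\rangle)\,a\mu+\sum_\omega q_\omega(x)\,w_\omega(r),\qquad F(x)=\mathbf g(w(x)).$$
Its sketch is
$$\Phi(x)=\mathbf k(w(x))=(1+\theta\langle u,x\rangle)\,u+Kr.$$
We have $\|Dr\|\le1$ and $\|D^2r\|\le\|D^3\Lambda\|=O(a\beta^2)$. The first two derivatives of $\mu_g$ with respect to $r$ have norms $O(\beta\mu_g)$ and $O(\beta^2\mu_g)$. Together with (8), these bounds give
$$\sum_g\big(|w_g|+\|\nabla w_g\|+\|\nabla^2w_g\|\big)\le W\quad\text{on }\mathbb B,$$
for a polynomial $W$ that does not depend on $\zeta$ or $p$. Enlarge $W$ so that $W\ge3(T+1)/\lambda$, and set
$$\zeta=\frac{\tau\theta^2}{4(W+1)^2}.$$
By Minkowski's inequality, the model has size at most $\max(p,W)$, which is polynomial.

**Step 5: using robustness.** Fix $c\in\mathcal C$ and $x\in\mathbb B$. Put
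$$v=x-x_c,\qquad m=u-x_c=v-r,\qquad s=\langle u,m\rangle.$$
Both $v$ and $m$ have norm at most $3$. We claim that
$$\langle v,Kv\rangle\le\alpha^2/4\quad\Longrightarrow\quad s\ge\|m\|^2-8\rho.\tag{10}$$

Under the hypothesis, some $\omega$ with $q_\omega(x)>0$ satisfies $\|K_\omega v\|^2\le\langle v,K_\omega v\rangle\le\alpha^2/4$. Define the corrupted target $y=c+\mathbf g(w_\omega(v))$. By (6), $\|y-c\|\le\alpha$. For every query or output $g$ of $\omega$,
$$|\langle k_g,(I-K_\omega)v\rangle|\le\|\lambda G_\omega^{1/2}(G_\omega+\lambda I)^{-1}v\|\le\tfrac32\sqrt\lambda=\tau\alpha/4.\tag{11}$$
Now write $x=(x_c+K_\omega v)+(I-K_\omega)v$. By (6) and (11), every query $\phi$ of $\omega$ satisfies $|\langle k_\phi,x\rangle-\langle\phi,y\rangle|\le\tau/2$. So $\omega$ is a valid transcript for $y$, and its output $\hat c$ satisfies $\|\hat c-c\|\le\rho$.

It follows from (6) that $\|k_{\hat c}-x_c\|\le2\rho$. By (11), $|\langle k_{\hat c},v\rangle|\le\alpha/2+\alpha/4\le\rho$. Hence $|\langle x_c,v\rangle|\le7\rho$. Since $s=\|m\|^2+\langle x_c,v\rangle-\langle x_c,r\rangle$ and $|\langle x_c,r\rangle|\le\delta\le\rho$, the claim follows.

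**Step 6: star-convexity.** Put
$$Q=\langle v,Av\rangle+\langle v,Kv\rangle,\qquad d=Av+K(I-A)v.$$
Then $\|Av\|^2+\|Kv\|^2\le Q$, so $\|d\|\le3\sqrt Q$ and $\langle v,d\rangle=Q-\langle Kv,Av\rangle\ge Q/2$. By (7) and (9), $\langle r,d\rangle=O(\theta^2)$. Thus $\langle m,d\rangle\ge Q/2-O(\theta^2)$.

Using (9) again,
$$\Phi-x_c=m+\theta\langle u,x\rangle u+O(\theta^2),$$
$$D\Phi[v]=d+\theta\big(\langle u,x\rangle Av+\langle Av,x\rangle u+\langle u,v\rangle u\big)+O(\theta^2).$$
Let $J$ be the inner product of these two vectors. Its terms of first order in $\theta$ are all $O(\theta\sqrt Q)$, except for $\theta\langle u,m\rangle\langle u,v\rangle=\theta s(s+t)$. Since $O(\theta\sqrt Q)\le Q/4+O(\theta^2)$,
$$J\ge Q/4+\theta\,s(s+t)-O(\theta^2).$$

Take $c_0$ sufficiently small. If $Q>\alpha^2/4$, then $s(s+t)\ge-1/4$ gives $J\ge9\theta\ge\theta\sqrt\rho\,\|m\|^2$. If $Q\le\alpha^2/4$, then (10) applies and gives $st\ge-8\rho$. Since also $s^2\ge\sqrt\rho\,s-\rho/4$, we get $s(s+t)\ge\sqrt\rho\,\|m\|^2-17\rho$. As $\theta\le c_0\rho$, in both cases
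$$J\ge\theta\sqrt\rho\,\big(\|m\|^2-18\sqrt\rho\big).$$

Finally, (6) and the choice of $\zeta$ give
$$L_c(x)=\|m\|^2+O(\theta),\qquad\langle\nabla L_c(x),v\rangle=2J+O(\theta^2).$$
For small $c_0$, we conclude that $L_c(x)\le10$ and $\langle\nabla L_c(x),v\rangle\ge2\theta\sqrt\rho\,(L_c(x)-20\sqrt\rho)$. ∎

## D Proof of Theorem 4

Index the nodes of a binary tree by strings $v$ of length $1,\dots,h$. The monomials $e_v=\prod_{i\le|v|}z_{2i-v_i}$ are orthonormal and orthogonal to the constant function $\mathbf 1$. Each target is $h^{-1/2}\sum_v e_v$, summed over a path from the root to a leaf.

**Item 1.** Take $\psi=0$, let $\pi$ be uniform, and put $j=\lceil\log_2k\rceil$. Split $c=c'+c''$ into the levels up to $j$ and the levels beyond $j$. Then $\|c'\|^2\le j/h$. For a unit vector $\phi$ with component $\phi_i$ on level $i$,
$$\big(\mathbb E\langle\phi,c''\rangle^2\big)^{1/2}\le h^{-1/2}\sum_{i>j}2^{-i/2}\|\phi_i\|\le(2^jh)^{-1/2}.$$
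Every projection $P$ of rank at most $k$ therefore has $\mathbb E\|Pc\|^2\le2j/h+2k/(2^jh)$. Hence $V_k(3/4)\le2(\log_2k+2)/h$. Theorem 1 with $\varepsilon=1/4$ gives item 1.

**Item 2, Step 1: mixtures of paths.** Let $\delta=(36h)^{-2}$ and $\varphi(y)=y/\sqrt{y+\delta}$. On $[0,1]$,
$$\varphi^2\le y,\qquad\varphi^2\le y\,(\varphi^2)',\qquad0\le(\varphi^2)'\le1,\qquad2\varphi'\ge(y+\delta)^{-1/2}.$$
Let $\sigma$ be smooth, equal to $0$ below $\delta$ and to $1$ above $2\delta$, with $0\le\sigma'\le2/\delta$. Write $v^-$ for the parent of $v$, and set $y_{\rm root}=1$. Define
$$f_v=\sigma(y_{v^-})\,\varphi(y_v),\qquad F_0=h^{-1/2}\sum_vf_ve_v.$$

Suppose first that $y_v$ is the probability that a random path passes through $v$. Fix a target $c$, and let $y^*$ be the indicator of its path. Put $L=\|F_0-c\|^2$, and let $\partial$ denote the derivative in the direction $y-y^*$. Then
$$hL=\sum_{v\text{ off the path}}f_v^2+\sum_{v\text{ on the path}}(1-f_v)^2.$$

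A node off the path satisfies $\partial(f_v^2)\ge f_v^2$, unless its parent is on the path and has $y_{v^-}\le2\delta$. There are at most $h$ such exceptions. For each of them, $y_v\le2\delta$ gives $\partial(f_v^2)\ge f_v^2-8$. A node on the path satisfies
$$\partial\big((1-f_v)^2\big)\ge2(1-f_v)\,\sigma(y_{v^-})\,\varphi'(y_v)\,(1-y_v)\ge0.$$

Suppose that some node on the path has $y_v\le2\delta$. The shallowest such node has $\sigma(y_{v^-})=1$, so it contributes at least $1/(4\sqrt\delta)=9h$. This covers the exceptions and the whole loss on the path, and therefore $\partial L\ge L$.

Otherwise there are no exceptions, and $\sigma=1$ along the path. The bound $2\varphi'(y)(1-y)\ge1-y-\delta\ge1-\varphi(y)-2\delta$ then gives $\partial L\ge L-2\delta$.

We also have $\|F_0\|^2\le1$. Since the values of $y$ at two children sum to the value at their parent,
$$\big|\partial\|F_0\|^2\big|\le\frac9h\sum_v|y_v-y_v^*|\le18.$$

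**Step 2: reducing the dimension.** Let $\Pi$ be a Johnson–Lindenstrauss map with error $\zeta$ for the monomials and the targets, as in Appendix C. Put $x_c=\Pi c$ and $y_v(x)=\sqrt h\,\langle\Pi e_v,x\rangle$. Let $\mathcal X$ be the convex hull of the centers. From now on, $\partial$ denotes the derivative in the direction $x-x_c$.

Suppose that $\operatorname{dist}(x,\mathcal X)\le d$. Then there is a mixture $y$ from Step 1 such that $y_v(x)$ and $\partial y_v(x)$ are within $\sqrt h\,(d+2\zeta)$ of $y_v$ and $y_v-y_v^*$, for every $v$. If this error is below $\delta/2$, only the $O(h/\delta)$ children of nodes with $y_v\ge\delta/2$ contribute to $F_0$ near $x$. Each contribution depends on two coordinates and has polynomially bounded derivatives.

Hence, for suitable $d,\zeta=h^{-O(1)}$, the map $F_0$ obeys polynomial size bounds on this neighborhood of $\mathcal X$, and there
$$\partial L\ge L-4\delta,\qquad\|F_0\|^2\le2,\qquad\big|\partial\|F_0\|^2\big|\le19.\tag{12}$$

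**Step 3: extending to the ball.** Mollify the convex function $(4/d)^2\,(\operatorname{dist}(x,\mathcal X)-d/4)_+^2$ with a smooth probability kernel of radius $d/4$. The result $\Delta$ is smooth and convex. It vanishes on $\mathcal X$ and is at least $4$ at distance $d$ or more from $\mathcal X$. It and its first two derivatives are bounded by $h^{O(1)}$ on $\mathbb B$. Convexity gives $\partial\Delta\ge\Delta$.

Let $\kappa$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large absolute constant $C_1$, define
$$F=\kappa(\Delta)\,F_0+C_1\Delta(1+\Delta)^{\gamma-1}\,\mathbf 1,\qquad\Xi(\Delta)=C_1^2\Delta^2(1+\Delta)^{2\gamma-2}.$$
Then
$$L_c=\kappa L-\kappa(1-\kappa)\|F_0\|^2+(1-\kappa)+\Xi,\qquad\Delta\,\Xi'=\Big(2\gamma+\frac{2(1-\gamma)}{1+\Delta}\Big)\Xi.$$
The size is $h^{O(1)}$, and $L_c\le Ch^{C\gamma}$ on $\mathbb B$. We check (1) in three regions.

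- If $\Delta\le1$, then $\partial L_c\ge L-4\delta+\gamma\Xi\ge\gamma(L_c-1/4)$, because $4\delta\le\gamma/4$.
- If $1\le\Delta\le2$, then $\Xi\ge C_1^2/4$ and $\Xi'\ge C_1^2/12$. For large $C_1$, (12) gives
$$\partial L_c\ge(\Xi'-O(1))\,\partial\Delta-O(1)\ge(\gamma+\tfrac23)\,\Xi-O(1)\ge\gamma L_c.$$
- If $\Delta\ge2$, then $L_c=1+\Xi$ with $\Xi\ge1$, so $\partial L_c\ge2\gamma\Xi\ge\gamma L_c$. ∎

## E Proof of Theorem 5

For $\theta\in[-1/32,1/32]^n$, let $p_\theta(b)\propto e^{\langle\theta,b\rangle}$ on $\mathcal K$. Then $\max_bp_\theta(b)\le e^{n/16}/|\mathcal K|\le e^{-n/16}$. Put $x(\theta)=\mathbb E_{p_\theta}x_{c_b}$, so that
$$\partial_{\theta_i}x(\theta)=\mathbb E_{p_\theta}\big[b_i\,(x_{c_b}-x(\theta))\big].$$
Let $\ell(\theta)=\mathbb E_{p_\theta}L_{c_b}(x(\theta))$ and $F_i(\theta)=\langle z_i,F(x(\theta))\rangle$ for $1\le i\le n$.

The parities in the targets are orthonormal. So the variance of the target under $p_\theta$ is at least $(1-\alpha^2)(1-e^{-n/16})\ge1/2$. The linear part of the mean target has norm at most $\alpha$. The decomposition of $\bar L$ in Appendix A now gives
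$$\ell(\theta)\ge1/2,\qquad\sum_iF_i(\theta)^2\le2\ell(\theta).$$

Apply (2) with the distribution $p_\theta$, with $\psi=0$, and at $x=x(\theta)$. The first term on the right vanishes. As in (3), the parities contribute at most $2M\max_b\sqrt{p_\theta(b)}$ to the second term. Hence
$$\frac\gamma2\,\ell(\theta)\le\frac{2\alpha}{\sqrt n}\sum_i\partial_{\theta_i}F_i(\theta)+2Me^{-n/32}.$$

Now draw the $\theta_i$ independently with density $32\cos^2(16\pi\theta_i)$ on $[-1/32,1/32]$. This density vanishes at the endpoints and has Fisher information $(32\pi)^2$. Put $U=\mathbb E\,\ell(\theta)\ge1/2$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E\sum_i\partial_{\theta_i}F_i\le32\pi\sqrt n\,\sqrt{2U}.$$
Therefore
$$\gamma\le\frac{128\sqrt2\,\pi\alpha}{\sqrt U}+\frac{4Me^{-n/32}}U\le256\pi\alpha+8Me^{-n/32}.\qquad∎$$
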